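# Wrapper induction: Polynomial time for the nested classes and tight exponents under SETH

Claude

*Autonomous unpublished manuscript*

**Abstract**

A wrapper extracts data from a page by searching for delimiter strings, and wrapper induction is the task of finding delimiters that reproduce a set of labeled pages. Kushmerick (2000) defined six wrapper classes and bounded the time needed to learn them. For the four tabular classes his bounds have degree up to ten in the page length. For the two nested classes they are exponential in the number $K$ of attributes. We improve all six bounds. On examples of total size $N$, a word RAM can find a consistent wrapper, or report that none exists, in time $O(N)$ for LR, $O(N\log 2K)$ for N-LR, $O(N^2)$ for HLRT and OCLR, $O(N^2\log 2K)$ for N-HLRT, and $O(N^3)$ for HOCLRT. We then show that, under the Strong Exponential Time Hypothesis (SETH), the quadratic and cubic exponents cannot be lowered, even for one attribute and a fixed alphabet.

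*Keywords:* Information extraction; Wrapper induction; Constraint satisfaction; Suffix trees; Fine-grained complexity

## 1. Introduction

Pages generated from a database tend to surround each field with the same text. In the page

`<B>Oslo</B><I>4</I><B>Rome</B><I>17</I>`

every city lies between `<B>` and `</B>`, and every temperature between `<I>` and `</I>`. These four delimiters form a *Left-Right* (LR) wrapper for the page. Kushmerick [15] studied how to learn such wrappers from labeled pages, and defined five extensions. HLRT adds delimiters for skipping a page's head and tail, OCLR adds delimiters that open and close each tuple, and HOCLRT adds both. N-LR and N-HLRT extract nested records instead of tables.

The extensions are harder to learn because their delimiters interact. The algorithms of [15] try every combination of candidates for the interacting delimiters. In the nested classes all $K$ left delimiters interact, so the search is exponential in $K$. In the experiments of [15], the nested learners exceeded fifteen minutes on every site that those classes could wrap.

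In this article we determine how much of this cost is necessary. The table compares our bounds with Theorem 3 of [15]. Here $\mathcal E$ is the set of examples, $V$ the length of the longest page, $M$ the number of tuples, and $N$ the total input size. When values are non-empty and every attribute appears, $N=O(|\mathcal E|V)$.

| Class | Bound in [15] | New bound | Impossible under SETH |
|---|---|---|---|
| LR | $O(KM^2\lvert\mathcal E\rvert^2V^2)$ | $O(N)$ | |
| HLRT | $O(KM^2\lvert\mathcal E\rvert^4V^6)$ | $O(N^2)$ | $O(N^{2-\varepsilon})$ |
| OCLR | $O(KM^4\lvert\mathcal E\rvert^2V^6)$ | $O(N^2)$ | $O(N^{2-\varepsilon})$ |
| HOCLRT | $O(KM^4\lvert\mathcal E\rvert^4V^{10})$ | $O(N^3)$ | $O(N^{3-\varepsilon})$ |
| N-LR | $O(M^{2K}\lvert\mathcal E\rvert^{2K+1}V^{2K+2})$ | $O(N\log 2K)$ | |
| N-HLRT | $O(M^{2K+2}\lvert\mathcal E\rvert^{2K+3}V^{2K+4})$ | $O(N^2\log 2K)$ | $O(N^{2-\varepsilon})$ |

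Our analysis has two parts.

**I — ALGORITHMS** (Theorem 1 in Section 4.7).

- **I-1 — Tabular classes.** Only the tail and open delimiters need to be enumerated. Once they are fixed, all the other delimiters can be found in linear time.
- **I-2 — Nested classes.** The left delimiters need not be enumerated at all. We start with the longest candidates and shorten one only when forced to, and no step ever has to be undone.

**II — LOWER BOUNDS** (Theorem 2 in Section 5). Lowering a quadratic or cubic exponent would give an exponentially faster algorithm for satisfiability. For OCLR and HOCLRT this holds with only two example pages.

Section 2 fixes the model. Section 3 treats LR and develops the facts shared by all classes, and Section 4 treats the other five. Section 5 proves the lower bounds. Sections 6 and 7 cover related work and open questions.

## 2. Wrapper induction

We use the model of [15], with the movements of the scanning pointer written out.

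*Pages and labels.* A page $P$ is a string over an alphabet $\Sigma$. Its positions are $0,\dots,|P|$, and $P[p,q)$ is the substring between positions $p$ and $q$. A string $u$ *occurs at* $q$ if it is a prefix of $P[q,|P|)$. We write $\mathrm{next}(u,p)$ for the least $q\ge p$ at which $u$ occurs, or $\infty$ if there is none. The page will be clear from context.

A label is a non-empty list of *items* $(k_1,b_1,e_1),\dots,(k_s,b_s,e_s)$ with $1\le k_i\le K$ and
$$0\le b_1\le e_1\le b_2\le\dots\le e_s\le |P|.$$
The item $(k,b,e)$ says that $P[b,e)$ is a value of attribute $k$. In a *tabular* label, the indices $k_i$ run through $1,\dots,K$ a whole number of times. A *nested* label is a tree listed in preorder, so $k_1=1$ and $k_{i+1}\le k_i+1$.

*Wrappers.* A wrapper consists of strings $\ell_1,r_1,\dots,\ell_K,r_K$ and, depending on its class, strings $h,t,o,c$. Any of them may be empty. Fig. 1 shows how wrappers are executed. The variables $p$ and $k$ start at $0$. A run that sets $p$ to $\infty$, or never halts, fails and yields no label.

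```
extract(k):  p ← next(ℓ_k,p) + |ℓ_k|;  b ← p;  p ← next(r_k,p);  output (k,b,p)
tuple:       extract(1); ...; extract(K)
choose:      k ← the least j in [1, min(k+1,K)] that minimizes next(ℓ_j,p)

LR:      while next(ℓ_1,p) < ∞ { tuple }
HLRT:    p ← next(h,p)
         while next(ℓ_1,p) < next(t,p) { tuple }
         p ← next(t,p)
OCLR:    while next(o,p) < ∞ { p ← next(o,p); tuple; p ← next(c,p) }
HOCLRT:  p ← next(h,p)
         while next(o,p) < next(t,p) { p ← next(o,p); tuple; p ← next(c,p) }
         p ← next(t,p)
N-LR:    loop { choose; halt if next(ℓ_k,p) = ∞; extract(k) }
N-HLRT:  p ← next(h,p)
         loop { choose; halt if next(t,p) < next(ℓ_k,p); extract(k) }
```
Fig. 1. Execution of the six wrapper classes.

As in [15], the pointer stops after a left delimiter and at the start of any other delimiter, and $t$ and $c$ must be found in each page's tail. Ties in `choose` are left unspecified there. We give them to the least index, and note in Section 4.5 that other natural rules give the same bounds.

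*The wrapper induction problem.* The input is $K$ and a non-empty set $\mathcal E$ of pairs $\langle P,L\rangle$, with tabular or nested labels according to the class. A wrapper is *consistent* if it yields $L$ on $P$ for every pair. The task is to find a consistent wrapper in the class or report that none exists. The input size is
$$N=K+\sum_{\langle P,L\rangle\in\mathcal E}\bigl(|P|+1+\text{number of items in }L\bigr).$$
Delimiters range over all strings, and their occurrences may cross the boundaries of values. A delimiter that is a substring of a page is returned as a position and a length.

*Machine model and tools.* We use a RAM with words of $\Theta(\log N)$ bits and one letter per word. We rely on two published results.

- The suffix tree of a string of length $O(N)$ can be built in time $O(N)$ [7]. After $O(N)$ further time, lowest common ancestors take constant time [10]. Hence so does a *prefix query*, which asks for the length of the longest common prefix of two suffixes.
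- Let a rooted tree with $n$ nodes be given in advance. Any on-line sequence of $m$ operations "mark a non-root node" and "find the lowest unmarked ancestor of a node" takes time $O(n+m)$ [8].

Throughout, a node counts as its own ancestor, and intervals are intervals of integers.

## 3. The LR wrapper class

Sections 3.1–3.3 apply to all six classes. The LR algorithm follows from them in Section 3.4.

### 3.1. Delimiter independence

Put $k_0=e_0=0$. The *gap* $g$ before item $i$ is the interval of positions $[e_g,b_g]=[e_{i-1},b_i]$. Its *type* is $k_i$, and its *reach* is $\kappa_g=\min(k_{i-1}+1,K)$. The first gap of a page is its *head*, and the others are *separators*.

The *tail* $g$ of a page is the interval $[e_s,|P|]$, with $e_g=e_s$ and $\kappa_g=\min(k_s+1,K)$. A *segment* is a gap or a tail. The sizes of all segments sum to at most $N$.

Suppose a run has just output the first $i$ items correctly. Then its pointer is $e_i$, and its control state is determined by $k_i$. By induction on $i$, a wrapper is consistent exactly when it meets three constraints.

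**Constraint $\mathcal C^{\rm val}$:** $\mathrm{next}(r_k,b)=e$ for every item $(k,b,e)$.

**Constraint $\mathcal C^{\rm gap}$:** for every gap $g$ of type $k$, the next extraction of the run resumed at $e_g$ is `extract(k)`, and it sets $b=b_g$.

**Constraint $\mathcal C^{\rm tail}$:** for every tail $g$, the run resumed at $e_g$ halts without failure and without another extraction.

The right delimiters appear only in $\mathcal C^{\rm val}$, and no other delimiter appears there.

We may assume that every attribute appears in some label. Otherwise the labels are nested and use exactly the attributes $1,\dots,K'$ for some $K'<K$. A consistent wrapper stays consistent when each $\ell_k$ with $k>K'$ is replaced by one fixed string longer than every page. It then behaves as a wrapper with $K'$ attributes.

### 3.2. Delimiter candidates

Let $S_k$ be the longest common suffix of the strings $P[e_g,b_g)$, over all gaps $g$ of type $k$. Let $X_k=|S_k|$, and let $\lambda_k(x)$ be the suffix of $S_k$ of length $x$. Direct comparison finds all the $S_k$ in time $O(N)$.

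The pointer never moves left, so $\mathcal C^{\rm gap}$ forces
$$\ell_k=\lambda_k(x_k)\quad\text{for some }0\le x_k\le X_k .$$
We call a pair $(k,x)$ with $0\le x\le X_k$ a *candidate*. There are $\sum_k(X_k+1)\le N$ candidates.

Let $T$ be the suffix tree of the concatenation of all pages and all the $S_k$, each followed by its own end marker. We identify each position of each page with its leaf in $T$.

### 3.3. Candidate validity

*Right delimiters.* Let $\rho_k$ be the longest common prefix of the strings $P[e,|P|)$, over all items $(k,b,e)$. Any $r_k$ that satisfies $\mathcal C^{\rm val}$ is a prefix of $\rho_k$. Then $\rho_k$ occurs at every required position $e$, and only where $r_k$ occurs, so $\rho_k$ satisfies $\mathcal C^{\rm val}$ too.

It therefore suffices to test $r_k=\rho_k$. This takes one prefix query for each item and each position inside a value, which is $O(N)$ in total. From now on we ignore the right delimiters.

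*Left delimiters.* For a gap $g$ of type $k$ and a position $p\in g$, define
$$\Lambda_g(p)=\{x\in[0,X_k]:\ \mathrm{next}(\lambda_k(x),p)=b_g-x\}.$$
These are the lengths for which `extract(k)`, called at $p$, sets $b=b_g$. Put $\Lambda_g(p)=\emptyset$ for $p>b_g$.

**Lemma 1.** *If $\Lambda_g(p)$ is non-empty, it is an interval with upper end $\min(X_k,b_g-p)$.*

**Proof.** No member exceeds this value. Suppose $x\in\Lambda_g(p)$ and $x+1\le\min(X_k,b_g-p)$. Then $\lambda_k(x+1)$ occurs at $b_g-x-1\ge p$. If it also occurred at some $q$ with $p\le q<b_g-x-1$, then $\lambda_k(x)$ would occur at $q+1<b_g-x$, a contradiction. Hence $x+1\in\Lambda_g(p)$. □

### 3.4. Learning LR

For LR, $\mathcal C^{\rm gap}$ says that $x_k\in\Lambda_g(e_g)$ for every gap $g$ of type $k$. Since $X_k\le b_g-e_g$, Lemma 1 shows that $X_k$ satisfies this if any length does. Constraint $\mathcal C^{\rm tail}$ says that $\ell_1$ occurs in no tail. If that holds for some suffix of $S_1$, it holds for $S_1$.

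So we need only test $\ell_k=S_k$ for all $k$. This takes one prefix query per position of each segment, and LR is learned in time $O(N)$.

In the other three tabular classes, $\ell_2,\dots,\ell_K$ and the gaps of type at least $2$ play exactly the same role. We settle them in the same way.

## 4. Beyond LR

We first give a subroutine for choosing $h$ or $c$ together with $\ell_1$. We then take the five classes in turn.

### 4.1. Choosing a skip delimiter

The strings $h,t,o,c$ affect a run only through the positions at which they occur. In a consistent wrapper, each of them occurs in every page.

Let $v$ be a node of $T$ whose incoming edge begins with a letter of $\Sigma$. Define $u_v$ to be the string spelled by the parent of $v$, followed by that letter. For the root, let $u_v$ be empty. We call these $O(N)$ strings *representatives*.

The occurrences of $u_v$ in the pages are the page positions below $v$. Every string that occurs in a page has the same occurrences as some representative. We may therefore restrict $h,t,o,c$ to representatives. For one representative $u$, a right-to-left sweep tabulates $\mathrm{next}(u,\cdot)$ on all pages in time $O(N)$.

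As preprocessing, we perform the same sweep for each $\lambda_1(x)$. In time $O(N^2)$ this gives:

- the endpoints of $\Lambda_g(p)$ for all gaps $g$ of type 1 and all $p\in g$;
- the values $\mathrm{next}(\lambda_1(x),e_g)$ for all $x$ and all tails $g$.

There are $(X_1+1)|\mathcal E|\le N$ values of the second kind, because every head has at least $X_1+1$ positions.

Now let $\mathcal G$ be a non-empty family of segments. A *table* $J$ assigns a possibly empty interval $J_g(p)\subseteq[0,X_1]$ to each $g\in\mathcal G$ and $p\in g$. We always put $J_g(p)=\emptyset$ for $p\notin g$, including $p=\infty$. In our applications, $J_g(p)$ holds the lengths of $\ell_1$ that work in $g$ if the pointer skips to $p$. Define
$$\mathsf{skip}(\mathcal G,J)=\{x:\ \text{some string }u\text{ has }x\in J_g(\mathrm{next}(u,e_g))\text{ for all }g\in\mathcal G\}.$$
Such a string $u$ is a *witness* for $x$.

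**Lemma 2.** *After $O(N^2)$ preprocessing that does not depend on $\mathcal G$ or $J$, the set $\mathsf{skip}(\mathcal G,J)$ can be computed in time $O(N)$. A witness for a given member can be found in time $O(N)$.*

**Proof.** For a segment $g$ and $p\in g$, let $\pi(g,p)$ be the set of nodes $v$ such that $p$ is the leftmost position of $g$ below $v$. These are the ancestors of leaf $p$ that are not ancestors of an earlier position of $g$. They form a path upward from the leaf.

For fixed $g$ these paths are disjoint. We find them in time $O(N)$ by taking the positions of $g$ from left to right, and climbing from each through the nodes not yet visited. We store the top node of each path. Doing this for all segments takes time $O(N^2)$.

Given $\mathcal G$ and $J$, keep the paths $\pi(g,p)$ with $g\in\mathcal G$ and $J_g(p)\ne\emptyset$. There are at most $N$ of them, and each carries its interval $J_g(p)$. For a node $v$, let $n(v)$ be the number of kept paths through $v$. Let $\mathrm{lo}(v)$ be the largest lower end, and $\mathrm{hi}(v)$ the smallest upper end, of their intervals.

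For $p\in g$, we have $\mathrm{next}(u_v,e_g)=p$ exactly when $v\in\pi(g,p)$. Hence $u_v$ is a witness for $x$ exactly when
$$n(v)=|\mathcal G|\quad\text{and}\quad \mathrm{lo}(v)\le x\le\mathrm{hi}(v).\tag{1}$$
Every witness occurs in a page, so it suffices to consider representatives.

It remains to compute the three quantities. Add a dummy parent above the root. For each kept path, place $+1$ at its leaf and $-1$ at the parent of its top node. Then $n(v)$ is the sum over the subtree of $v$.

To compute $\mathrm{lo}$, bucket-sort the kept paths by decreasing lower end and process them in that order. For each path, repeatedly find the lowest unmarked ancestor of its leaf. While that node is at least as deep as the top of the path, give it the path's lower end and mark it. Each node is thus assigned by the first path that contains it, which gives the right value. There are $O(N)$ operations, so this takes time $O(N)$ by [8]. The computation of $\mathrm{hi}$ is symmetric.

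By (1), $\mathsf{skip}(\mathcal G,J)$ is a union of $O(N)$ known intervals, which one sweep over $[0,X_1]$ computes. A witness is found by testing (1) at every node that has a representative. □

### 4.2. The HLRT wrapper class

Fix a representative $t$. For each gap $g$ of type 1, let
$$J_g(p)=\{x\in\Lambda_g(p):\ b_g-x<\mathrm{next}(t,p)\}.\tag{2}$$
This is an interval by Lemma 1. By Fig. 1, the remaining parts of $\mathcal C^{\rm gap}$ and $\mathcal C^{\rm tail}$ are:

- **Heads:** $x_1\in J_g(\mathrm{next}(h,0))$.
- **Separators of type 1:** $x_1\in J_g(e_g)$.
- **Tails:** $\mathrm{next}(t,e_g)$ is finite and at most $\mathrm{next}(\lambda_1(x_1),e_g)$.

Only the first condition mentions $h$. Some $h$ satisfies it exactly when $x_1\in\mathsf{skip}(\text{heads},J)$. The second condition is an intersection of intervals. The third is checked for all $x_1$ from the at most $N$ stored values.

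Each $t$ thus costs $O(N)$, and HLRT is learned in time $O(N^2)$.

### 4.3. The OCLR wrapper class

Let $\mathcal S$ be the family of all separators of type 1 and all tails. These are the segments in which $c$ is searched for.

Fix a representative $o$. For a gap of type 1, let $J_g(p)=\Lambda_g(\mathrm{next}(o,p))$. For a position $p$ of a tail $g$, let $J_g(p)=[0,X_1]$ if $\mathrm{next}(o,p)=\infty$, and $J_g(p)=\emptyset$ otherwise. The remaining constraints are:

- **Heads:** $x_1\in J_g(0)$.
- **Segments in $\mathcal S$:** $x_1\in J_g(\mathrm{next}(c,e_g))$.

So we intersect $\mathsf{skip}(\mathcal S,J)$ with the intervals from the heads. If some length survives, we take a witness for it as $c$. Each $o$ costs $O(N)$, and OCLR is learned in time $O(N^2)$.

### 4.4. The HOCLRT wrapper class

Fix representatives $o$ and $t$. For a gap $g$ of type 1 or a tail $g$, and for $p\in g$, define
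$$J_g(p)=\begin{cases}\Lambda_g(\mathrm{next}(o,p))&\text{if $g$ is a gap and }\mathrm{next}(o,p)<\mathrm{next}(t,p),\\ [0,X_1]&\text{if $g$ is a tail, }\mathrm{next}(t,p)<\infty\text{ and }\mathrm{next}(t,p)\le\mathrm{next}(o,p),\\ \emptyset&\text{otherwise.}\end{cases}$$
The remaining constraints are:

- **Heads:** $x_1\in J_g(\mathrm{next}(h,0))$.
- **Segments in $\mathcal S$:** $x_1\in J_g(\mathrm{next}(c,e_g))$.

No constraint mentions both $h$ and $c$. The pair $(o,t)$ therefore extends to a solution exactly when $\mathsf{skip}(\text{heads},J)$ and $\mathsf{skip}(\mathcal S,J)$ have a common member. Its two witnesses are $h$ and $c$. There are $O(N^2)$ pairs, so HOCLRT is learned in time $O(N^3)$.

### 4.5. The N-LR wrapper class

In a nested wrapper, the longest candidates can fail where shorter ones succeed. Consider the page

`abcX;abcdY;ebcdZ;`

where `X` is a value of attribute 1, and `Y` and `Z` are values of attribute 2. Here $S_1$ is `abc` and $S_2$ is `bcd`. In the gap before `Y`, the string `abc` starts earlier than `bcd`, so the wrong attribute is chosen. Shortening $\ell_1$ to `c` repairs this.

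In general, shortening one delimiter moves its start to the right. That may let another delimiter overtake it, which forces a further shortening. We now show that following these forced steps is enough.

*Bans.* A *ban* is a pair $(q,j)$, where $q$ is a position of a page and $0\le j\le K$. A candidate $(k,x)$ *violates* this ban if $k\le j$ and $\lambda_k(x)$ occurs at $q$.

Let $g$ be a gap of type $k$, and suppose $x_k=y$. Then $k\le\kappa_g$, and $\ell_k$ occurs at $b_g-y\ge e_g$. So `choose`, called at $e_g$, selects this attribute and this occurrence exactly when no chosen candidate $(j,x_j)$ violates any of the bans
$$(q,\kappa_g)\ \text{ for } e_g\le q<b_g-y,\qquad\text{and}\qquad (b_g-y,\ k-1).\tag{3}$$
In that case we say that the vector $\mathbf x=(x_1,\dots,x_K)$ *passes* $g$.

To *apply* a ban is to flag as deleted every candidate that violates it.

**Lemma 3.** *Any on-line sequence of $O(N)$ bans can be applied in total time $O(N\log 2K)$, including initialization.*

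**Proof.** The string $\lambda_k(x)$ is followed by the end marker of $S_k$ at one occurrence, and by a different symbol at an occurrence in a page. It is therefore spelled by a node of $T$, namely the parent of the leaf for that suffix of $S_k$. Attach the candidate $(k,x)$ to this node. Then $\lambda_k(x)$ occurs at $q$ exactly when the node is an ancestor of leaf $q$.

Take a balanced binary tree with leaves $1,\dots,K$, and identify each of its nodes with the interval $Y$ of indices below it. Let $T_Y$ consist of the nodes of $T$ that carry a candidate with index in $Y$, ordered by ancestry. It is a tree, because the root of $T$ carries every $(k,0)$.

Each node of $T_Y$ stores its candidates with index in $Y$. For each child $Y'$ of $Y$, it also stores a pointer to its lowest ancestor in $T_{Y'}$. One traversal of $T_Y$ builds $T_{Y'}$ and these pointers. Each leaf of $T$ stores its lowest ancestor in $T_{[1,K]}$. A candidate is stored in $O(\log 2K)$ trees, so the construction takes time $O(N\log 2K)$.

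To apply $(q,j)$, split $[1,j]$ into $O(\log 2K)$ intervals $Y$ by descending the binary tree. Since $T_{Y'}\subseteq T_Y$, following the pointers during the descent gives the lowest ancestor of $q$ in each of these trees $T_Y$. From that node, climb in $T_Y$, marking each node and deleting its stored candidates. Stop on reaching a node already marked in $T_Y$, or after the root.

After each climb, the marked nodes of $T_Y$ are closed under taking ancestors, so stopping early misses no candidate. Each node of each $T_Y$ is marked at most once. All other work is $O(\log 2K)$ per ban. □

*Propagation.* Suppose we are given a family $\mathcal G$ of gaps, a set of *excluded* candidates, and $O(N)$ *initial bans*. A vector $\mathbf x$ is a *solution* if it passes every gap in $\mathcal G$, and none of its candidates $(k,x_k)$ is excluded or violates an initial ban.

```
procedure shorten
  delete the excluded candidates and apply the initial bans
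  x_k ← X_k for every k
  for each gap g in G, of type k: apply the bans (3) with y = X_k
  while some current candidate (k, x_k) is deleted
     if x_k = 0 then return "no solution"
     x_k ← x_k − 1
     for each gap g in G of type k
        apply (b_g − x_k − 1, κ_g) and (b_g − x_k, k − 1)
  return (x_1, ..., x_K)
```
Fig. 2. Finding the left delimiters of a nested wrapper.

**Lemma 4.** *The procedure in Fig. 2 returns a solution if one exists, and otherwise reports that there is none. It runs in time $O(N\log 2K)$.*

**Proof.** Let $Z_k(y)$ be the set of candidates that violate one of the bans (3) for some $g\in\mathcal G$ of type $k$. A vector $\mathbf x$ passes all of $\mathcal G$ exactly when $(j,x_j)\notin Z_k(x_k)$ for all $j$ and $k$.

When $y$ decreases by one, the last ban in (3) has its second component raised from $k-1$ to $\kappa_g$, and a new last ban is added. Therefore
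$$y'\le y\quad\Longrightarrow\quad Z_k(y)\subseteq Z_k(y').\tag{4}$$
The inner loop of Fig. 2 applies exactly these two bans. So at each test of the while loop, the deleted candidates are those removed in the first line together with $\bigcup_kZ_k(x_k)$. In particular, any returned vector is a solution.

Now let $\mathbf y$ be any solution. We claim that $\mathbf y\le\mathbf x$ componentwise throughout. This holds at the start. Suppose it holds at a test of the loop. By (4), $Z_k(x_k)\subseteq Z_k(y_k)$ for all $k$, so no candidate of $\mathbf y$ has been deleted. If $(k,x_k)$ is deleted, then $y_k\ne x_k$, and hence $0\le y_k\le x_k-1$. The procedure therefore does not report failure, and the decrement preserves the claim.

Each $x_k$ is decremented at most $X_k$ times, and $X_k\le b_g-e_g$ for every gap $g$ of type $k$. A gap thus contributes $O(b_g-e_g+1)$ bans, for a total of $O(N)$. We keep a list of the indices whose current candidate is deleted, at constant cost per deletion or decrement. Lemma 3 now gives the time bound. □

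For N-LR, let $\mathcal G$ contain all gaps and exclude no candidates. As initial bans, take $(q,\kappa_g)$ for every position $q$ of every tail $g$. These express $\mathcal C^{\rm tail}$, and passing the gaps is $\mathcal C^{\rm gap}$. Hence N-LR is learned in time $O(N\log 2K)$.

The rule for ties affects only the last ban in (3). If ties go to the greatest index, or count as failures, that ban concerns at most two subintervals of $[1,\kappa_g]$ in place of $[1,k-1]$. Property (4) still holds, and the structure in Lemma 3 handles any interval of indices in the same time.

### 4.6. The N-HLRT wrapper class

Fix a representative $t$ that occurs in every tail; no other $t$ can satisfy $\mathcal C^{\rm tail}$. For heads, define $J$ as in (2) but with $\le$ in place of $<$, to match the halting test of N-HLRT. Since a head has reach 1, the constraints are:

- **Heads:** $x_1\in J_g(\mathrm{next}(h,0))$.
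- **Separators of type $k$:** $\mathbf x$ passes $g$, and $b_g-x_k\le\mathrm{next}(t,e_g)$.
- **Tails:** no $\ell_j$ with $j\le\kappa_g$ occurs at a position in $[e_g,\mathrm{next}(t,e_g)]$.

These fit Lemma 4, with $\mathcal G$ the family of all separators. Exclude $(1,x)$ if $x\notin\mathsf{skip}(\text{heads},J)$. Exclude $(k,x)$ if $x<b_g-\mathrm{next}(t,e_g)$ for some separator $g$ of type $k$; this needs one maximum per type. As initial bans, take $(q,\kappa_g)$ for every tail $g$ and every $q\in[e_g,\mathrm{next}(t,e_g)]$.

The solutions are then exactly the vectors that meet the constraints with this $t$ and some $h$, and Lemma 2 supplies $h$. Each $t$ costs $O(N\log 2K)$, so N-HLRT is learned in time $O(N^2\log 2K)$.

### 4.7. Review

Sections 3.4 and 4.2–4.6 together prove our first theorem.

**Theorem 1.** *For each of the six classes in Fig. 1, a deterministic word-RAM algorithm finds a wrapper consistent with a given set of examples, or correctly reports that none exists, within the following time. Here $N$ is the input size and $K$ is the number of attributes.*

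| Wrapper class(es) | Time |
|---|---|
| LR | $O(N)$ |
| N-LR | $O(N\log 2K)$ |
| HLRT, OCLR | $O(N^2)$ |
| N-HLRT | $O(N^2\log 2K)$ |
| HOCLRT | $O(N^3)$ |

## 5. Lower bounds

For LR and N-LR, deciding whether a consistent wrapper exists takes $\Omega(N)$ time. The page `[0]00…0`, with only its first `0` labeled, has a consistent wrapper. Changing any one of the later letters to `[` leaves none.

For the other four classes we reduce from satisfiability. SETH [13] asserts that for every $\delta>0$ there is a $q$ such that satisfiability of $q$-CNF formulas with $\nu$ variables cannot be decided in time $O(2^{(1-\delta)\nu})$.

**Theorem 2.** *Let $a=2$ for HLRT, OCLR and N-HLRT, and let $a=3$ for HOCLRT. Suppose that for one of these classes and some $0<\varepsilon\le1$, the existence of a consistent wrapper can be decided in time $O(N^{a-\varepsilon})$. Then satisfiability of CNF formulas with $\nu$ variables and $d$ clauses can be decided in time $2^{(1-\varepsilon/a)\nu}\,\mathrm{poly}(\nu,d)$, and SETH is false.*

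*This holds even if $K=1$ and $|\Sigma|\le10$. For OCLR and HOCLRT it holds even if, in addition, there are only two examples.*

The rest of this section is the proof.

### 5.1. Formulas and templates

We split the variables into blocks, following Williams [19] and Pătraşcu and Williams [18]. After adding unused variables, there are $a$ blocks of $w=\lceil\nu/a\rceil$ variables each. We may assume $w\ge2$ and $d\ge1$.

Take three disjoint two-letter alphabets. Let $A$, $B$ and $C$ be the sets of all words of length $w$ over the first, second and third alphabet. Their words encode assignments to the first, second and third block. When $a=2$, the set $C$ is not used.

Let $A_i\subseteq A$ contain the assignments that make no literal of clause $i$ true, and define $B_i$ and $C_i$ likewise. A pair $(\alpha,\beta)\in A\times B$ satisfies the formula exactly when it lies in no $A_i\times B_i$. For $a=3$, a triple $(\alpha,\beta,\gamma)$ satisfies it exactly when it lies in no $A_i\times B_i\times C_i$.

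A *token* is a non-empty word over one of the three alphabets, or one of the letters `[` and `]`. A *template* is a sequence of tokens. Inside a template we use three abbreviations:

- A set of words stands for the list of its members.
- $I$ stands for the two tokens `[` `]`, and marks an item.
- $D$ stands for the two tokens `]` `[`, and is called a *decoy*.

Each template yields two examples. In the first, every token is followed by the digit `0`. In the second, every token is followed by `1`. The labeled values are the digits between the two brackets of each $I$. Thus $K=1$, and at most ten letters are used.

Every consistent wrapper has two properties.

**(P1)** *Each delimiter is a substring of a token, and $\ell_1$ is either empty or `[`.* Each delimiter occurs in both pages of a template. One page has no `0` and the other has no `1`, so delimiters contain no digits. Moreover, $\ell_1$ ends just after the `[` of an item.

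**(P2)** *If a gap contains a decoy, then `extract` is called in that gap with the pointer strictly after the start of the decoy's `[`.* Otherwise either choice of $\ell_1$ would give $b<b_g$.

Whenever we construct a wrapper below, $\ell_1$ is `[` and $r_1$ is `]`.

### 5.2. HLRT and N-HLRT

Put $A_0=B_0=\emptyset$. For $i=0,\dots,d$, use the template
$$Q_i\ =\ D\ \ A_i\ \ B_i\ \ A\ \ \texttt{]}\ \ I\ \ B .$$
When $K=1$, the two classes differ only if $t$ and $\ell_1$ are found at the same position. Every comparison below is strict, so the argument covers both.

*From an assignment to a wrapper.* Let $(\alpha,\beta)$ satisfy the formula, and set $h=\alpha$ and $t=\beta$. If $\alpha\notin A_i$, then $h$ is found in the list $A$, after $B_i$. If $\alpha\in A_i$, then $h$ is found in $A_i$, and $\beta\notin B_i$. In both cases the next `[` is that of the item, and it precedes the next $t$. After the item, $t$ occurs and `[` does not. The wrapper is consistent.

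*From a wrapper to an assignment.* Run a consistent wrapper on a page of $Q_0$. By (P2), $h$ is not empty and is not a bracket. It is found in the head, so by (P1) it is a non-empty substring of some $\alpha\in A$. It is therefore found inside the list $A$, which also forces $\ell_1$ to be `[`.

The delimiter $t$ occurs in the tail. So it is empty, or `]`, or a non-empty substring of some $\beta\in B$. In the first two cases, $t$ would be found strictly before the item's `[`, and nothing would be extracted. Hence the third case holds.

Suppose $(\alpha,\beta)\in A_i\times B_i$ for some $i$. On a page of $Q_i$, $h$ is found inside $A_i$. Then $t$ is found inside $B_i$, strictly before the next `[`. Nothing is extracted, a contradiction. So $(\alpha,\beta)$ satisfies the formula.

### 5.3. OCLR

Let $B'$ be the set of all words of length $w-1$ over the second alphabet. Define
$$F\ =\ A\ \ A\ \ B'\ \ D\ \ B,\qquad G_i\ =\ A_i\ \ B_i\ \ D\ \ A\ \ B,$$
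and use the single template
$$B\ \ I\ \ F\ \ I\ \ G_1\ \ I\ \cdots\ G_d\ \ I\ \ A .$$
Note that every separator, and the tail, begins with the `]` of the preceding item.

*From an assignment to a wrapper.* Let $(\alpha,\beta)$ satisfy the formula, and set $c=\alpha$ and $o=\beta$. In the head, $o$ is found in $B$. In $F$, $c$ is found in the first $A$, and then $o$ in the final $B$.

In $G_i$ there are two cases. If $\alpha\notin A_i$, then $c$ is found after the decoy. If $\alpha\in A_i$, then $\beta\notin B_i$. Either way, $o$ is found in the final $B$. So in every gap, the next `[` after $o$ is that of the item. In the tail, $c$ is found and no $o$ follows. The wrapper is consistent.

*From a wrapper to an assignment.* In a consistent wrapper, $c$ occurs in the tail. So it is empty, or `]`, or a non-empty substring of some $\alpha\in A$. In the first two cases, let $\alpha\in A$ be arbitrary.

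In the separator containing $F$, $c$ is found at the opening `]` or inside the first $A$. By (P2), the next occurrence of $o$ lies after the decoy's `[`, and it must lie within the separator. This rules out:

- the empty string and the two brackets, which would be found too early;
- non-empty strings over the first or third alphabet, which do not occur in that range;
- strings of length less than $w$ over the second alphabet, which would be found in $B'$.

By (P1), $o$ is therefore a full word $\beta\in B$.

Suppose $(\alpha,\beta)\in A_i\times B_i$ for some $i$. In the separator containing $G_i$, $c$ is found before $B_i$, and then $o$ is found inside $B_i$. This contradicts (P2). So $(\alpha,\beta)$ satisfies the formula.

### 5.4. HOCLRT

Keep $F$ as above. Define
$$H_i\ =\ A_i\ \ (B\setminus B_i)\ \ C_i\ \ A\ \ B,$$
and use the single template
$$B\ \ I\ \ F\ \ I\ \ H_1\ \ I\ \cdots\ H_d\ \ I\ \ A\ \ C .$$

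*From an assignment to a wrapper.* Let $(\alpha,\beta,\gamma)$ satisfy the formula, and set $c=\alpha$, $h=o=\beta$ and $t=\gamma$. The head and $F$ contain no $t$, and they are handled as in Section 5.3. In $H_i$ there are three cases.

- If $\alpha\notin A_i$, then $c$ is found in $A$, after $C_i$, and $o$ is found in the final $B$.
- If $\alpha\in A_i$ and $\beta\notin B_i$, then $c$ is found in $A_i$, and $o$ is found in $B\setminus B_i$, before $C_i$.
- If $\alpha\in A_i$ and $\beta\in B_i$, then $\gamma\notin C_i$. So $t$ does not occur in $H_i$, and $o$ is found in the final $B$.

In each case $o$ is found before $t$, and the next `[` is that of the item. In the tail, $c$ is found, $t$ follows it, and $o$ does not. The wrapper is consistent.

*From a wrapper to an assignment.* In a consistent wrapper, $c$ occurs both in the tail and in the separator containing $F$. So it is empty, or `]`, or a non-empty substring of some $\alpha\in A$. In the first two cases, let $\alpha$ be arbitrary. The argument of Section 5.3 shows that $o$ is a word $\beta\in B$.

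The delimiter $t$ occurs in the tail. Suppose it is empty, or `]`, or a substring of a word of $A$. In the separator containing $F$, the second $A$ and the decoy both lie between the place where $c$ is found and the next $o$. So $t$ would be found before $o$, and the run would stop early. Hence $t$ is a non-empty substring of some $\gamma\in C$.

Suppose $(\alpha,\beta,\gamma)\in A_i\times B_i\times C_i$ for some $i$. In the separator containing $H_i$, $c$ is found before the list $B\setminus B_i$. Then $t$ is found inside $C_i$, while the next $o$ is in the final $B$. The run stops early, a contradiction. So $(\alpha,\beta,\gamma)$ satisfies the formula.

### 5.5. Cost of the reductions

Each construction has a consistent wrapper exactly when the formula is satisfiable. Its size is
$$N=O(dw2^w)=O(d\nu\,2^{\nu/a}),$$
and it can be written down in time $2^{\nu/a}\,\mathrm{poly}(\nu,d)$. An $O(N^{a-\varepsilon})$ algorithm would therefore decide satisfiability in time $2^{(1-\varepsilon/a)\nu}\,\mathrm{poly}(\nu,d)$. For fixed $q$, a $q$-CNF formula has polynomially many distinct clauses, so SETH would be false. This proves Theorem 2. □

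The same conclusion holds for a learner that is only required to succeed when a consistent wrapper exists. Stop it at its time bound, read an assignment from its delimiters as above, and evaluate the formula on that assignment.

## 6. Related work

*Wrapper induction.* The problem was introduced by Kushmerick, Weld and Doorenbos [16]. The closest work to ours is [15], from which we take the six classes, the view of induction as constraint satisfaction, the suffix candidates, and the independence of the right delimiters. That article also suggests looking to constraint satisfaction for ways to prune the search. We know of no later improvement to its worst-case bounds for the five classes beyond LR, and of no earlier superlinear lower bounds for them.

Choosing the longest common context for LR is a familiar idea, used for example by Dalvi, Kumar and Soliman [5]. We include that class mainly for completeness. Other work develops different extraction languages, such as transducers [11], landmark rules [17] and landmark grammars [3]. Our theorems do not cover those languages.

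*Tractable constraints.* Property (4) implies that the componentwise maximum of two solutions is a solution. Jeavons and Cooper [14] showed that such *max-closed* constraints can be solved in polynomial time. Fig. 2 is an instance of their principle, and is also close to linear-time propagation for Horn formulas [6]. Our contribution is to show that nested wrappers have this structure, and to propagate the constraints in near-linear time without writing them out.

*String algorithms and learning.* The use of subtree sums in Lemma 2 follows Hui's method for counting the documents below each node of a suffix tree [12]. The pointers between trees in Lemma 3 are in the spirit of fractional cascading [4]. Learning a classifier defined by a hidden substring is studied in [9], and by a hidden subsequence in [1]. Those classifiers test whether a pattern is present, whereas the difficulty in Theorem 2 comes from the order in which several patterns first appear.

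*Conditional lower bounds.* Splitting the variables of a formula and listing partial assignments is the standard route from SETH to the Orthogonal Vectors problem and its many-set versions [18,19]. It underlies quadratic lower bounds for many string problems; see, for example, [2]. What is new in Section 5 is the encoding into labeled pages.

## 7. Discussion and future work

We have made two contributions.

- All six wrapper classes of [15] can be learned in at most cubic time. This includes the two nested classes, whose earlier bounds were exponential in the number of attributes.
- Under SETH, the exponent of $N$ in each of our bounds is optimal. It is 1 for LR and N-LR, 2 for HLRT, OCLR and N-HLRT, and 3 for HOCLRT.

These results reverse the ranking suggested by the earlier bounds. Nesting, which appeared to be the most expensive feature, adds only a factor of $\log 2K$. Each of the pairs $(h,t)$ and $(o,c)$ raises the exponent by one, and under SETH this cannot be avoided.

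Several questions remain. We do not know whether the factor $\log 2K$ can be removed. Our lower bound for HLRT and N-HLRT uses a number of pages that grows with the formula, so it does not exclude faster algorithms for a fixed number of examples. Finally, our results are worst-case bounds for correctly labeled pages. We have not measured the algorithms on real sites, or considered labels that contain errors.
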